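\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{corollary}[defn]{Corollary}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{oss}[defn]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\De}{D_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence of Spline Quasi-Interpolation EM from a Random Partition:\\
Two Arbitrarily Overlapping Clusters with Many Independent Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture models with nonparametric marginals are commonly fitted by an Expectation-Maximization (EM) iteration whose maximization step is a weighted density estimate. We study the spline quasi-interpolation algorithm of Tamborrino, Falini and Mazzia for two clusters, with the independence copula held fixed. We assume that the features are independent within each cluster, that their densities are positive and Lipschitz on $[0,1]$, and that the posterior probabilities given a single feature lie in $[r_0,1-r_0]$. We also assume that the effective number of informative features exceeds a non-explicit constant depending only on $r_0$. We prove that, started from a random partition of $n$ observations, the algorithm recovers the unknown weight and all the marginals in $O(\log n)$ iterations, with probability tending to one. With Rice's rule for the bins the squared $L^2$ error is $O(n^{-2/3}\log n)$, and the misclassification rate tends to the Bayes rate. No separation between the clusters is required. The same argument applies to ordinary EM for the latent class model with two classes.
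\end{abstract}

\noindent\textbf{Keywords:} Spline Quasi-Interpolation, Nonparametric Mixtures, EM Algorithm, Random Initialization, Clustering

\section{Introduction}

Finite mixtures are a standard tool for clustering, and their reliability depends on how well the density of each cluster is modeled. Estimating the marginals nonparametrically avoids a parametric guess of their shape. The usual way to fit such a model is to insert a weighted density estimator in the EM algorithm \cite{DLR}. Kernel estimators are used in \cite{BCH}, a version that increases a smoothed likelihood is given in \cite{LHC}, and copulas are added in \cite{LM}. Tamborrino, Falini and Mazzia \cite{TFM} use the B-spline Hermite quasi-interpolant (BSHQI) of \cite{MS}. They start the iteration from a random partition of the data, report that it is robust with respect to this choice, and leave overlapping clusters for future work.

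A random partition carries no information on the clusters, and linear smoothing removes the usual guarantee that EM increases the likelihood. It is therefore not clear why such an algorithm should find the true clusters, even when the features are independent within each of them. In that case the model is identifiable under mild conditions \cite{HZ,AMR} and can be estimated by spectral methods \cite{BJR}, but these results do not describe the EM iteration.

General guarantees for EM require a starting point near the truth \cite{BWY}. Convergence from an uninformed start is known for special parametric models. These include mixtures of two Gaussians with equal weights or opposite means \cite{XHM16,DTZ,XHM18,WZ}, a least squares variant for two symmetric log-concave components of known shape \cite{QZC}, and Gaussian trees with one latent node \cite{DDK}. For mixtures of discrete product distributions, the guarantees in \cite{BWW} and \cite{ZCZJ} use well separated templates and a spectral initialization, respectively, while \cite{ZPT} studies the escape from fits with one empty cluster. With three or more Gaussian components, bad local maxima occur \cite{JZBWJ}.

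In this work we prove that the algorithm of \cite{TFM}, with two clusters and the independence copula, does reach the truth from a random partition (Theorem \ref{th:main}). Besides regularity of the marginals and a bound on the single-feature posteriors, we require that the information be spread over sufficiently many features. The required number does not depend on the distance between the clusters, so they may overlap to any degree. To our knowledge, this is the first guarantee of this kind for EM with nonparametric marginals. The statement for categorical features (Corollary \ref{cor:lc}) also appears to be new. We do not treat estimated copulas, more than two clusters, or models with only a few informative features.

The proof follows the iterates. The first steps are a power iteration, as in the Gaussian analyses \cite{DTZ,WZ}. Afterwards there are three regimes. For well separated clusters the iteration falls into a region of contraction. For moderate overlap it is close, together with its derivative, to EM for a Gaussian mixture. For almost coincident clusters it first matches the interactions of pairs of features and then, much more slowly, finds the weight from those of triples. A similar hierarchy of moments appears for Gaussian likelihoods in \cite{KB}.

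The paper is organized as follows. Section \ref{sec:spline} recalls the BSHQI estimator, and Section \ref{sec:model} introduces the mixture model. Section \ref{sec:em} describes the algorithm, states the main theorem and compares one step with its population version. The population iteration is analyzed in Section \ref{sec:pop}, and the proof is completed in Section \ref{sec:start}. Section \ref{sec:concl} contains concluding remarks.

\section{BSHQI density estimation}\label{sec:spline}

Divide $[0,1]$ into $N\ge3$ equal bins $I_1,\dots,I_N$. Take the $N+2$ quadratic B-splines on this mesh with coincident boundary knots, and add together the first two and the last two. This gives nonnegative functions $B_1,\dots,B_N$ with $\sum_mB_m=1$ and $\int B_m=1/N$, and $B_m$ is supported on $I_m$ and the adjacent bins. For a finite signed measure $\mu$ put
\[
Q_N\mu=N\sum_{m=1}^N\mu(I_m)B_m .
\]
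The BSHQI estimator of \cite{TFM} is $Q_N$ applied to a weighted empirical measure. We identify a function $h$ with the measure $h(x)\,dx$, and write $|h|_\infty$ for its supremum norm.

\begin{lemma}\label{lem:Q}
Let $h$ be bounded, $\varphi$ Lipschitz, and $p$ a positive Lipschitz density on $[0,1]$. With $C$ depending only on $\varphi$ and $p$:
\begin{itemize}
\item[a)] $\inf h\le Q_Nh\le\sup h$, and $Q_N$ preserves total mass;
\item[b)] $|Q_N(\varphi h)-\varphi\,Q_Nh|_\infty\le C|h|_\infty/N$, so that $|Q_N\varphi-\varphi|_\infty\le C/N$ and $|\int(Q_Nh-h)\varphi|\le C|h|_\infty/N$;
\item[c)] $\int(Q_Nh)^2p\le(1+C/N)\int h^2p$.
\end{itemize}
\end{lemma}

\begin{proof}
The kernel $N\sum_mB_m(x)1_{I_m}(x')$ of $Q_N$ is nonnegative, has integral one in each variable, and vanishes for $|x-x'|>2/N$. This gives a) and b). It also gives c), because $(Q_Nh)^2\le Q_N(h^2)$ by Jensen's inequality.
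\end{proof}

\section{Mixture Model}\label{sec:model}

\begin{defn}\label{def:model}
A \emph{two-cluster model} consists of a label $Z\in\{0,1\}$ with $P(Z=1)=\pi$, and of features $X=(X_1,\dots,X_D)\in[0,1]^D$ which, given $Z=z$, are independent with positive Lipschitz densities $f_{z1},\dots,f_{zD}$. We assume that $f_{0j}\ne f_{1j}$ for some $j$, and put
\[
p_j=\pi f_{1j}+(1-\pi)f_{0j},\qquad r_j=\pi f_{1j}/p_j,\qquad v_j=r_j-\pi .
\]
The model is \emph{$r_0$-bounded} if $r_0\le r_j\le1-r_0$ for all $j$.
\end{defn}

Thus $r_j(x)=P(Z=1\mid X_j=x)$, and $\pi\in[r_0,1-r_0]$ in an $r_0$-bounded model. We write $P_z$, $\E_z$ and $\Var_z$ for the law, mean and variance given $Z=z$. With $\omega_*=\pi(1-\pi)$,
\begin{equation}\label{eq:f}
f_{zj}=p_j\Bigl(1+\frac{z-\pi}{\omega_*}\,v_j\Bigr).
\end{equation}
For vectors of functions $h=(h_1,\dots,h_D)$ we use
\[
\ip{h_j}{k_j}=\int h_jk_jp_j,\qquad \ip hk=\sum_j\ip{h_j}{k_j},\qquad \|h\|^2=\ip hh,\qquad |h|_\infty=\max_j|h_j|_\infty .
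\]
Let $\mathcal H$ be the space of square integrable vectors with $\int h_jp_j=0$ for all $j$. Note that $v\in\mathcal H$.

\begin{defn}
The \emph{separation} is $\delta=\|v\|$, the strength of the strongest feature is $\eta=|v|_\infty$, and the \emph{effective number of informative features} is $\De=\delta^2/\eta^2$.
\end{defn}

\begin{oss}
The number $\De$ does not change if $v$ is multiplied by a constant, or if uninformative features are added. For example, take $\pi=1/2$ and $f_{zj}(x)=1+(2z-1)s\,(6x^2-6x+1)$ with $0<s\le1/2$. This model is $1/4$-bounded and has $\De=D/5$ for every $s$. Its two clusters have the same mean, and its Bayes misclassification rate tends to $1/2$ as $s\to0$.
\end{oss}

\section{Expectation-Maximization for the Mixture Model}\label{sec:em}

We observe independent copies $\mathbf x_i=(x_{i1},\dots,x_{iD})$, $i=1,\dots,n$, of $X$. With the independence copula, the algorithm of \cite{TFM} is as follows.

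\paragraph{Initialization} Set each responsibility $\gamma_i$ to $0$ or $1$ by an independent fair coin.

\paragraph{Maximization} Put $w=n^{-1}\sum_i\gamma_i$. Let $\hat f_{1j}$ and $\hat f_{0j}$ be the BSHQI densities of $x_{1j},\dots,x_{nj}$, with weights proportional to $\gamma_i$ and to $1-\gamma_i$ respectively.

\paragraph{Expectation} Put $\gamma_i=\hat\gamma(\mathbf x_i)$, where
\[
\hat\gamma(\mathbf x)=\frac{w\prod_j\hat f_{1j}(x_j)}{w\prod_j\hat f_{1j}(x_j)+(1-w)\prod_j\hat f_{0j}(x_j)},
\]
and return to the maximization step.

\medskip
We assume that the number of bins satisfies
\begin{equation}\label{eq:N}
N/\log n\to\infty,\qquad N\log n/\sqrt n\to0,\qquad\text{and we put}\qquad \rho_n=\sqrt{\frac{N\log n}{n}}+\frac1N .
\end{equation}
Rice's rule $N=2\lceil n^{1/3}\rceil$, used in \cite{TFM}, satisfies \eqref{eq:N} and gives $\rho_n^2=O(n^{-2/3}\log n)$. Up to the logarithm, this is the rate proved in \cite{TFM} for a sample from a single density.

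\begin{theorem}\label{th:main}
For every $r_0\in(0,1/2)$ there is a number $D_0$ with the following property. Fix an $r_0$-bounded two-cluster model with $\De\ge D_0$, and assume \eqref{eq:N}. There is a constant $C$, depending on the model, such that the following holds with probability tending to one as $n\to\infty$. Up to one exchange of the two fitted labels, at every iteration $k\ge C\log n$,
\[
|w-\pi|+\sum_{z,j}\|\hat f_{zj}-f_{zj}\|_{L^2[0,1]}\le C\rho_n ,
\]
and the misclassification rate of the rule $1\{\hat\gamma>1/2\}$ on a new observation exceeds the Bayes rate by at most $C\rho_n$.
\end{theorem}

To prepare the proof we change coordinates. The density $\hat p_j=w\hat f_{1j}+(1-w)\hat f_{0j}$ is the unweighted BSHQI estimate, so it is the same at all iterations. Put $t_j=w\hat f_{1j}/\hat p_j$. Then $\int t_j\hat p_j=w$ and
\begin{equation}\label{eq:logit}
\hat\gamma(\mathbf x)=\sigma\Bigl(\ell(w)+\sum_j\bigl[\ell(t_j(x_j))-\ell(w)\bigr]\Bigr),\qquad \sigma(s)=\frac1{1+e^{-s}},\quad \ell=\sigma^{-1}.
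\end{equation}
We describe the fit by $w$ and by the centered functions $u_j=t_j-\int t_jp_j$.

\begin{defn}
A \emph{state} is a pair $\theta=(w,u)\in\mathbb R\times\mathcal H$. It is \emph{$c$-admissible} if $w$ and all the functions $w+u_j$ take values in $[c,1-c]$, where $c>0$. For such a state put $\omega=w(1-w)$ and
\[
g_j=\ell(w+u_j)-\ell(w),\qquad S=\ell(w)+\sum_jg_j(X_j),\qquad \gamma=\sigma(S).
\]
The \emph{population map} is $M(\theta)=(w',u')$, where $w'=\E\gamma$ and $u'_j=\E[\gamma\mid X_j]-w'$. We always decompose $u=\kappa v+y$ with $\kappa\in\mathbb R$ and $\ip yv=0$.
\end{defn}

Primes on quantities attached to a state refer to $M(\theta)$. The true state $(\pi,v)$ is a fixed point of $M$, since there $\gamma=P(Z=1\mid X)$. All the states $(w,0)$ are fixed points as well.

\begin{lemma}\label{lem:dec}
Put $\Phi_z=\E_z\gamma$, $\Delta=\Phi_1-\Phi_0$ and $A_{zj}=\E_z[\gamma\mid X_j]$. Then $w'=\Phi_0+\pi\Delta$ and
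\begin{equation}\label{eq:dec}
u'=\Delta v+e,\qquad e_j=r_j(A_{1j}-\Phi_1)+(1-r_j)(A_{0j}-\Phi_0),\qquad \|e\|^2\le\max_z\Var_z\gamma .
\end{equation}
These relations hold for any bounded function of $X$ in place of $\gamma$. If $\theta$ is $c$-admissible, then, with constants depending only on $c$ and $r_0$,
\begin{equation}\label{eq:mom}
\E_zS-\ell(w)=\frac{(z-\pi)\kappa\delta^2}{\omega_*\omega}+O(\|u\|^2),\qquad \Var_zS=O(\|u\|^2),
\end{equation}
and also $\|e\|=O(\|u\|)$ and $|e|_\infty=O(|u|_\infty)$.
\end{lemma}

\begin{proof}
The identities follow from $\E[\gamma\mid X_j]=r_jA_{1j}+(1-r_j)A_{0j}$. By convexity, $\int e_j^2p_j\le\pi\Var_1A_{1j}+(1-\pi)\Var_0A_{0j}$. The features are independent under $P_z$, so Bessel's inequality gives $\sum_j\Var_zA_{zj}\le\Var_z\gamma$. The remaining claims follow from $g_j=u_j/\omega+O(u_j^2)$, from \eqref{eq:f}, and from the fact that $\sigma$ is Lipschitz.
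\end{proof}

The next lemma compares one step of the algorithm with $M$. The error is essentially proportional to $|u|_\infty$, which is needed because the initial $u$ is small.

\begin{lemma}\label{lem:sample}
Fix a model and $c>0$, assume \eqref{eq:N}, and put $\varepsilon_n=\sqrt N\rho_n\to0$. With probability tending to one, at every iteration whose state $\theta$ is $c$-admissible, the next state $(w^+,u^+)$ satisfies
\[
|w^+-w'|+\|u^+-Q_Nu'\|\le C\rho_n\bigl(|u|_\infty+\tfrac1n\bigr),\qquad
|u^+-Q_Nu'|_\infty\le C\varepsilon_n\bigl(|u|_\infty+\tfrac1n\bigr).
\]
Here $C$ depends on the model and on $c$. On the same event, $|\hat p_j-p_j|_\infty\le C\rho_n$ and $|t_j-w-u_j|\le C\rho_n|u|_\infty$.
\end{lemma}

\begin{proof}
Let $P_n$ be the empirical measure. By Bernstein's inequality, with probability tending to one each bin height $c_{jm}=NP_n(X_j\in I_m)$ is within $O(\rho_n)$ of the values of $p_j$ on $I_m$. This bounds $\hat p_j-p_j$. The last claim follows from $t_j-w-u_j=\int u_j(p_j-\hat p_j)$.

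At every iteration, $t_j=\sum_mc_{jm}\bar\gamma_{jm}B_m/\sum_mc_{jm}B_m$ with $\bar\gamma_{jm}\in[0,1]$. Consider the deterministic family of all $(w,t)$ of this form, with the $c_{jm}$ in a fixed compact subinterval of $(0,\infty)$ and with $w,t_j\in[c/2,1-c/2]$. It depends in a Lipschitz way on $2DN+1$ bounded parameters. Hence it has an $n^{-4}$-net in the supremum norm with at most $\exp(CN\log n)$ elements.

For a member of the family put $s=\max_j|t_j-w|_\infty$ and $H=\hat\gamma-w$. By \eqref{eq:logit}, $|H|\le Cs$. Fix $j$ and let $d_m=N(P_n-P)(H1_{\{X_j\in I_m\}})$. If $N^{-1}\sum_ma_m^2=1$, then $N^{-1}\sum_ma_md_m$ is a centered sample mean of variables with variance at most $Cs^2$ and modulus at most $Cs\sqrt N$. Apply Bernstein's inequality, with a union bound over the net above and over a $1/2$-net of at most $5^N$ such vectors $(a_m)$. With probability tending to one, for the whole family,
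\[
\Bigl(\frac1N\sum_md_m^2\Bigr)^{1/2}\le Cs\Bigl(\sqrt{\frac{N\log n}n}+\frac{N^{3/2}\log n}n\Bigr)+\frac C{n^2}\le C\rho_n\Bigl(s+\frac1n\Bigr).
\]
The same bound holds for $|(P_n-P)H|$ and, by Jensen's inequality, for the $L^2$ norm of $\sum_md_mB_m$. Multiplied by $\sqrt N$, it bounds $\max_m|d_m|$. Now
\[
w^+-w=P_nH,\qquad t_j^+-w=\frac{Q_N\bigl(p_j\,\E[H\mid X_j]\bigr)+\sum_md_mB_m}{\hat p_j}.
\]
We have $s\le2|u|_\infty$ and $|\hat\gamma-\gamma|\le C\rho_n|u|_\infty$. By Lemma \ref{lem:Q} b), $w^+=w'$ and $t_j^+=w'+Q_Nu'_j$ up to errors of the stated sizes. Finally $\int(Q_Nu'_j)p_j=O(|u|_\infty/N)$, so centering $t_j^+$ gives the result.
\end{proof}

\section{Convergence of the population iteration}\label{sec:pop}

We allow inexact steps, so that the result will apply to the smoothed sample iteration. For $0\le\rho\le\varepsilon$, a step from $\theta$ to $\theta^+$ is \emph{$(\varepsilon,\rho)$-accurate} if
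\[
|w^+-w'|+|\kappa^+-\kappa'|\le\rho,\qquad \|y^+\|\le\|y'\|+\rho,\qquad \inf u'_j-\varepsilon\le u_j^+\le\sup u'_j+\varepsilon\quad\text{for all }j.
\]

\begin{theorem}\label{th:pop}
For every $r_0\in(0,1/2)$ there is $D_0\ge4$ such that each $r_0$-bounded model with $\De\ge D_0$ has constants $c,\alpha>0$ with the following property. For every $\kappa_0\in(0,\alpha)$ there are $\varepsilon>0$, $q<1$ and $C$ such that, if $\theta_0$ satisfies
\begin{equation}\label{eq:start}
|w-\tfrac12|\le\alpha,\qquad \kappa_0\le\kappa\le\alpha,\qquad \|y\|\le\kappa\eta,\qquad |u|_\infty\le2\kappa\eta,
\end{equation}
and $\theta_k=(w,u)$ is obtained from $\theta_0$ by $k$ steps that are $(\varepsilon,\rho)$-accurate, then $\theta_k$ is $c$-admissible and
\[
|w-\pi|+\|u-v\|\le C(q^k+\rho).
\]
\end{theorem}

The proof occupies the rest of this section. If the theorem is false, there is a sequence of $r_0$-bounded models with $\eta/\delta\to0$ for which the conclusion fails. Passing to a subsequence, we may assume that $\pi\to\pi_\infty$ and $\delta\to\delta_\infty\in[0,\infty]$. We show, separately for $\delta_\infty=\infty$, $0<\delta_\infty<\infty$ and $\delta_\infty=0$, that the conclusion holds for all sufficiently late models of the sequence.

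In the three subsections, $o(1)$ refers to this sequence, and constants are uniform along it unless stated otherwise. In particular they do not depend on $D$. We put $\tau=\delta^2/\omega_*$. The number $\alpha$ may depend on the model and is taken as small as needed.

In each case the orbit goes through a few phases. Every phase but the last has a length bounded in terms of the model and $\kappa_0$. In the last phase we find a function $V$ with $V(M(\theta))\le qV(\theta)$, which for each model is comparable to $|w-\pi|+\|u-v\|$. The regions used are defined by conditions on $w$ and $\kappa$, by upper bounds on $\|y\|$, and by bounds on the ranges of the $u_j$. The map $M$ respects them with a margin that depends only on the model and $\kappa_0$. Since $\varepsilon$ is chosen last, accurate steps respect them too. Moreover, an accurate step gives $V(\theta^+)\le V(M(\theta))+C\rho$, with $C$ depending on the model. It therefore suffices to write the estimates for $M$.

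\subsection{Well separated clusters: $\delta\to\infty$}

\paragraph{Growth.} Put $\beta=\kappa\delta^2$ and let $\beta_0$ be a small constant. We take $\alpha\le\beta_0/\delta^2$. Suppose that
\begin{equation}\label{eq:cone1}
w\in[\tfrac13,\tfrac23],\qquad \|y\|\le\kappa\delta,\qquad |u|_\infty\le2\kappa,
\end{equation}
as is the case at the start, and that $\beta\le\beta_0$. By \eqref{eq:mom} and Taylor's formula, $\Phi_z=w+(z-\pi)\beta/\omega_*+O(\beta^2)$. Hence $w'=w+O(\beta^2)$ and $3\beta\le\Delta\le C\beta$. Lemma \ref{lem:dec} gives
\[
\kappa'=\Delta+O(\kappa),\qquad \|y'\|=O(\kappa\delta),\qquad |u'|_\infty\le\Delta+O(\kappa).
\]
Since $\kappa=o(\beta)$, the last two conditions in \eqref{eq:cone1} are preserved and $\beta$ at least doubles. The total change of $w$ in this phase is $O(\beta_0^2)$.

At the first time when $\beta>\beta_0$, we still have \eqref{eq:cone1}, and $\kappa\le C\beta_0$. If $\beta_0$ is small, \eqref{eq:mom} shows that $S-\ell(w)$ has mean at least $3\beta$ under $P_1$ and at most $-3\beta$ under $P_0$. Its variance is $O(\beta^2/\delta^2)$ under both. By Chebyshev's inequality,
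\begin{equation}\label{eq:jump}
\Phi_1\ge w+c_1,\qquad \Phi_0\le w-c_1
\end{equation}
for a constant $c_1>0$. As the $g_j$ are uniformly bounded, $A_{1j}\ge\Phi_1/C$ and $1-A_{0j}\ge(1-\Phi_0)/C$. Since $r_0A_{1j}\le w'+u'_j\le1-r_0(1-A_{0j})$, the next state is $2c_2$-admissible for a constant $0<c_2\le r_0c_1/2$.

\paragraph{Contraction.} Use the norm $|\theta|_\delta=|w|+\|u\|/\delta$. Call a state \emph{ideal} if it has the form $(\phi+\pi\kappa,\kappa v)$ with $\kappa\ge c_1$ and $0\le\phi\le1-\kappa$. Ideal states are $r_0c_1$-admissible, form a convex set, and include the truth. Let $\mathcal K$ be the convex set of $c_2$-admissible states within distance $c_3$ of an ideal state, where $c_3$ is a small constant. By \eqref{eq:jump}, \eqref{eq:dec} and $\|e\|\le1/2$, the orbit has just entered $\mathcal K$.

At an ideal state, $g_j=\log(q_1/q_0)$ for the densities $q_1=p_j(w+u_j)/w$ and $q_0=p_j(1-w-u_j)/(1-w)$. Both are convex combinations of $f_{0j}$ and $f_{1j}$. Also $\E_1g_j\ge\E_0g_j$, because $v_jg_j\ge0$. Therefore
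\[
\E_1g_j\ge\int q_1\log\frac{q_1}{q_0}\ge\int(\sqrt{q_1}-\sqrt{q_0})^2\ge\frac{\ip{v_j}{v_j}}C,
\]
and in the same way $\E_0g_j\le-\ip{v_j}{v_j}/C$.

The derivative of $S$ in a direction $\dot\theta=(\dot w,\dot u)$ is
\begin{equation}\label{eq:dS}
\dot S=\ell'(w)\dot w+\sum_j\Bigl\{\bigl[\ell'(w+u_j)-\ell'(w)\bigr]\dot w+\ell'(w+u_j)\dot u_j\Bigr\}.
\end{equation}
Let $\tilde P$ be a product law with densities $p_j(1+k_j)$, where $|k|_\infty=O(1)$ and $\|k\|=O(\delta)$. On $\mathcal K$ we have $\|u\|=O(\delta)$. Since $u_j$ and $\dot u_j$ are centered, the sum in \eqref{eq:dS} has mean $O\bigl((\|u\||\dot w|+\|\dot u\|)(\|u\|+\|k\|)\bigr)$ under $\tilde P$. Its standard deviation is $O(\|u\||\dot w|+\|\dot u\|)$. Thus
\begin{equation}\label{eq:dSb}
(\tilde\E\dot S^2)^{1/2}\le C\delta^2|\dot\theta|_\delta .
\end{equation}
Take first $\tilde P=P_z$. If $c_3$ is small, we get $\E_1S\ge\delta^2/C$ and $\E_0S\le-\delta^2/C$ on all of $\mathcal K$. The summands of $S$ are bounded and $\Var_zS=O(\delta^2)$. So, for a small constant $s>0$,
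\[
\E_1e^{-sS}+\E_0e^{sS}\le e^{-\delta^2/C}.
\]
In particular $1-\Phi_1$ and $\Phi_0$ are $o(1)$. The same holds for $1-A_{1j}$ and $A_{0j}$, since the $g_j$ are bounded. Hence $M(\theta)$ is $(r_0-o(1))$-admissible.

Next, $\dot\gamma=\sigma'(S)\dot S$ and $\sigma'(S)^2\le e^{-s|S|}$. The product laws proportional to $e^{-sS}P_1$ and $e^{sS}P_0$ satisfy the assumptions on $\tilde P$. So \eqref{eq:dSb} gives $\E_z\dot\gamma^2\le C\delta^4e^{-\delta^2/C}|\dot\theta|_\delta^2$. Applying \eqref{eq:dec} to $\dot\gamma$, we see that $M$ has Lipschitz constant $o(1)$ on $\mathcal K$. This set has bounded diameter and contains the truth. It is therefore invariant, and we may take $V=|\theta-(\pi,v)|_\delta$.

\subsection{Moderately overlapping clusters: $0<\delta_\infty<\infty$}

Here $\eta\to0$, and we compare $M$ with a Gaussian analogue. Given $Z=z$, let $(W(h))_{h\in\mathcal H}$ be the Gaussian process with mean $(z-\pi)\ip hv/\omega_*$ and covariance $\ip hk$. It replaces $\Sigma(h)=\sum_jh_j(X_j)$. Put
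\[
S^G=\ell(w)+\ell'(w)W(u)+\tfrac12\ell''(w)\|u\|^2 .
\]
The map $M$ is determined by $w'=\E\sigma(S)$ and $\ip{u'}h=\E[\sigma(S)\Sigma(h)]$. Define $G$ by the same formulas with $S^G$ and $W(h)$. Gaussian integration by parts gives
\begin{equation}\label{eq:G}
G(w,u)=\bigl(\E\sigma(S^G),\ \Delta^Gv+m^Gu\bigr),\qquad \Delta^G=(\E_1-\E_0)\sigma(S^G),\quad m^G=\E\sigma'(S^G)/\omega .
\end{equation}
The three scalar coefficients are smooth functions of $(\pi,\delta,w,\kappa,\|y\|^2)$ alone.

\begin{lemma}\label{lem:C1}
Let $\theta$ be $c$-admissible with $\|u\|\le1/c$, and put $\zeta=\max(\eta,|u|_\infty)$. In the norm $|w|+\|u\|$, both $M-G$ and its derivative are $O(\zeta)$ at $\theta$. Moreover,
\begin{equation}\label{eq:sup}
|u'|_\infty\le|\Delta|\eta+(m^G+C\zeta)|u|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Work under $P_z$. Let $\varphi$ be $\sigma$ or one of its derivatives, and let $h,k\in\mathcal H$ have norm $O(1)$. By \eqref{eq:f} and Taylor's formula for $g_j$, the means and covariances of $S,\Sigma(h),\Sigma(k)$ differ by $O(\zeta)$ from those of $S^G,W(h),W(k)$. Since $\sum_j\E_z|g_j|^3=O(\zeta)$, Lindeberg's replacement argument gives $\E_z\varphi(S)=\E_z\varphi(S^G)+O(\zeta)$.

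Let $\bar h_j,\bar k_j$ be $h_j,k_j$ centered under $P_z$, and let $\bar h,\bar k$ be their sums over $j$. For $i\ne j$, in $\E_z[\varphi(S)\bar h_i\bar k_j]$ we may replace $\varphi(S)$ by the mixed difference
\[
\varphi(S)-\varphi(S-g_i)-\varphi(S-g_j)+\varphi(S-g_i-g_j)=g_ig_j\bigl(\varphi''(S-g_i-g_j)+O(\zeta)\bigr).
\]
In $\E_z[\varphi(S)\bar h_j]$ we use the first difference in the same way. In $\E_z[\varphi(S)\bar h_j\bar k_j]$ we use $\varphi(S)=\varphi(S-g_j)+O(\zeta)$. Summing over the indices, and using independence and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\E_z[\varphi(S)\bar h]&=\E_z\varphi'(S)\Cov_z(S,\bar h)+O(\zeta),\\
\E_z[\varphi(S)\bar h\bar k]&=\E_z\varphi(S)\Cov_z(\bar h,\bar k)+\E_z\varphi''(S)\Cov_z(S,\bar h)\Cov_z(S,\bar k)+O(\zeta).
\end{align*}
These identities are exact for Gaussian variables. Hence the means of $\varphi(S)$, $\varphi(S)\Sigma(h)$ and $\varphi(S)\Sigma(h)\Sigma(k)$ are within $O(\zeta)$ of their Gaussian analogues. This proves $M-G=O(\zeta)$.

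For a direction $\dot\theta$ of norm one, $\dot S^G=b+W(k)$, where
\[
k=\ell'(w)\dot u+\ell''(w)\dot w\,u,\qquad b=\ell'(w)\dot w+\ell''(w)\ip u{\dot u}+\tfrac12\ell'''(w)\|u\|^2\dot w .
\]
In $L^2(P_z)$ we have $\sum_ju_j\dot u_j=\ip u{\dot u}+O(\zeta)$ and $\sum_ju_j^2=\|u\|^2+O(\zeta)$. Expanding \eqref{eq:dS} therefore gives $\dot S=b+\Sigma(k)+O(\zeta)$ in $L^2(P_z)$. The derivative of $M$ is determined by $\E[\sigma'(S)\dot S]$ and $\E[\sigma'(S)\dot S\,\Sigma(h)]$, so the comparison above applies to it.

Finally, $A_{zj}-\Phi_z=u_j\E_z\sigma'(S)/\omega+O(\zeta|u|_\infty)$ and $r_j=\pi+O(\zeta)$. So $e_j=m^Gu_j+O(\zeta|u|_\infty)$ in \eqref{eq:dec}, which is \eqref{eq:sup}.
\end{proof}

The plane $y=0$ is invariant under $G$. The next lemma treats this plane by the classical argument of counting sign changes; see \cite{KS,Li}. We use the fact that a nonzero function $\sum_iR_i(x)e^{\mu_ix}$, with distinct real $\mu_i$ and real polynomials $R_i$, has at most $\sum_i(1+\deg R_i)-1$ real zeros, counted with multiplicity.

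\begin{lemma}\label{lem:gauss}
Fix $\pi\in(0,1)$ and $\delta>0$. On the plane $y=0$, the orbits of $G$ starting from $w\in[\frac14,\frac34]$ and sufficiently small $\kappa>0$ converge to $(w,\kappa)=(\pi,1)$, uniformly on compact sets of such starting points. The Jacobian of $G$ on this plane at $(\pi,1)$ has spectral radius less than one.
\end{lemma}

\begin{proof}
The variable $\mathsf Y=W(v)/\delta$ has mean zero. Its density $p$ is a mixture of two normal densities with unit variance and distinct means. Let $\phi$ be the standard normal density, and associate with $(w,\kappa)$ the density
\[
q(x)=w\phi(x-\mu_1)+(1-w)\phi(x-\mu_0),\qquad \mu_1=\kappa\delta/w,\quad \mu_0=-\kappa\delta/(1-w).
\]
Then $\sigma(S^G)$ is the posterior probability of the first component of $q$ at $\mathsf Y$. The map $G$ sets $w'=\E\sigma(S^G)$ and $w'\mu_1'=\E[\sigma(S^G)\mathsf Y]$. So $G$ is population EM for $(w,\mu_0,\mu_1)$, restricted to the invariant surface of fits with mean zero. It preserves $\kappa>0$, and it strictly increases $\mathcal L=\E\log(q/\phi)(\mathsf Y)$ except at fixed points.

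For small $\kappa>0$ we have $\mathcal L=\frac\omega2(\mu_1-\mu_0)^2(\E\mathsf Y^2-1)+O(\kappa^3)>0$. Suppose that, along a sequence, $w$ tends to $0$ or $1$, or a mean tends to infinity. Then a subsequence of the densities $q$ converges pointwise to $s\phi(\cdot-\mu)$ with $0\le s\le1$, and Fatou's lemma gives $\limsup\mathcal L\le0$ along it. Also $\mathcal L=0$ when $\kappa=0$. So the orbit stays in a compact subset of $(0,1)\times(0,\infty)$, and its limit points are fixed points.

At such a fixed point, $(p-q)\phi/q$ is orthogonal to the four functions
\[
e^{\mu_0x},\quad xe^{\mu_0x},\quad e^{\mu_1x},\quad xe^{\mu_1x}.
\]
If $p\ne q$, the exponential sum $(p-q)/\phi$ changes sign at $i\le3$ points. Some nonzero combination of the first $i+1$ functions vanishes at these points. These zeros are simple, and it has no others. Its product with $p-q$ then has constant sign, which contradicts orthogonality. Thus $p=q$, and since $\kappa>0$ this means $(w,\kappa)=(\pi,1)$.

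At the true parameter, the Jacobian of population EM is $I-I_c^{-1}I_o$, where $I_c$ and $I_o\le I_c$ are the Fisher information matrices of the complete and of the observed data \cite{DLR}. Here $I_o$ is positive definite, because the four functions above are linearly independent. So the eigenvalues lie in $[0,1)$, also after restriction to the surface. Uniformity on compact sets follows from this local attraction and from continuity.
\end{proof}

\paragraph{Growth.} Put $T=\|y\|+|u|_\infty$. Suppose that $w\in[\frac14,\frac34]$, $\kappa\le\alpha_1$ and $T\le\min(\eta,\kappa)$, where $\alpha_1$ is a small constant. Since $M(w,0)=G(w,0)$, the derivative bound in Lemma \ref{lem:C1} gives $M-G=O(\eta\kappa)$. In \eqref{eq:G} we have $\E\sigma(S^G)=w+O(\kappa^2)$, $\Delta^G=\tau\kappa+O(\kappa^2)$ and $m^G=1+O(\kappa)$. Also $\Delta=O(\kappa)$ by \eqref{eq:mom}. Together with \eqref{eq:sup}, this gives
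\[
\kappa'=\bigl(1+\tau+O(\alpha_1+\eta)\bigr)\kappa,\qquad T'\le\bigl(1+C(\alpha_1+\eta)\bigr)T+C\eta\kappa,\qquad |w'-w|\le C(\alpha_1+\eta)\kappa .
\]
The number $\tau$ is bounded away from zero. So we can choose $C_1\ge3$ large, and then $\alpha_1\le1/C_1$ small, such that $\kappa$ grows geometrically and $T\le C_1\eta\kappa$ is preserved. The total change of $w$ is $O(\alpha_1^2)$. The orbit thus reaches
\[
w\in[\tfrac14,\tfrac34],\qquad \alpha_1\le\kappa\le C\alpha_1,\qquad T=O(\eta).
\]
We take $\alpha_1$ so small that Lemma \ref{lem:gauss}, with $(\pi_\infty,\delta_\infty)$, applies to this compact set of values of $(w,\kappa)$.

\paragraph{Passage and contraction.} By \eqref{eq:G}, the derivative of $G$ at the truth is block diagonal. On $(w,\kappa)$ it is the Jacobian of Lemma \ref{lem:gauss}, and on $y$ it is multiplication by $m^G$. There $m^G<1$, because $\sigma(S^G)$ is nonconstant with mean $\pi$. Choose a norm $|\cdot|_*$ on $\mathbb R^2$ in which the Jacobian for $(\pi_\infty,\delta_\infty)$ is a contraction, and put
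\[
V=|(w-\pi,\kappa-1)|_*+\|y\| .
\]
By continuity there are constants $\alpha_2>0$ and $q_0<1$ such that, where $V\le\alpha_2$, both $m^G$ and the corresponding norm of the derivative of $G$ are at most $q_0$.

The limiting Gaussian orbits from the compact set above come within $\alpha_2/2$ of their limit in a bounded number of steps. During these steps Lemma \ref{lem:C1} shows, by induction, that $|u|_\infty=O(\eta)$ and that $(w,\kappa,\|y\|)$ stays within $o(1)$ of the limiting Gaussian orbit. So our orbit enters the convex set $\{V\le\alpha_2,\ |u|_\infty\le C_2\eta\}$, where we may take $C_2\ge4/(1-q_0)$. This set contains the truth. By Lemma \ref{lem:C1}, $V(M(\theta))\le(q_0+o(1))V(\theta)$ on it, and \eqref{eq:sup} with $|\Delta|\le1$ shows that it is invariant.

\subsection{Almost coincident clusters: $\delta\to0$}

Now both $\tau$ and $\epsilon=\eta/\delta$ tend to zero. The weight moves by only about $\tau^3$ per step, which may be far smaller than the error in Lemma \ref{lem:C1}, so a finer expansion is needed. Put
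\[
a=\frac u{\sqrt{\omega\tau}},\qquad b=\frac v\delta,\qquad A=\|a\|,\qquad \nu=\ip ab,\qquad Y=\|a-\nu b\| .
\]
Then $\|b\|=1$ and $|b|_\infty=\epsilon$. Let $U_w$ be a Bernoulli variable with parameter $w$, standardized to mean zero and variance one. Its third moment is $\xi(w)=(1-2w)/\sqrt\omega$, with derivative $-1/(2\omega^{3/2})$. Put
\[
\xi=\xi(w),\qquad K=\tau\bigl(\xi(\pi)-\xi(w)\bigr),\qquad d=\|a-b\|+|K| .
\]
We work in the region
\begin{equation}\label{eq:reg}
w\in[r_0/2,\,1-r_0/2],\qquad A\le2,\qquad |a|_\infty\le\sqrt\epsilon\,A .
\end{equation}
There $K$ has the sign of $w-\pi$, and $|K|$ is comparable to $\tau|w-\pi|$.

\begin{lemma}\label{lem:slow}
Uniformly in the region \eqref{eq:reg},
\begin{align*}
a'&=a+\tau\bigl[\nu b-A^2a+\tfrac12\xi K\nu^2b\bigr]+o(\tau)R,\qquad \|R\|\le Ad,\quad |R|_\infty\le\sqrt\epsilon\,A,\\
w'&=w+\tau^2\Bigl[\frac{1-2w}2(\nu^2-A^4)+\frac{1-6\omega}{6\sqrt\omega}K\nu^3+o(1)A^2d\Bigr].
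\end{align*}
\end{lemma}

\begin{proof}
Given $U_\pi$, the true features are independent with densities $p_j(1+\sqrt\tau\,U_\pi b_j)$. Consider also the fitted law in which, given $U_w$, they have densities $p_j(1+\sqrt\tau\,U_wa_j)$. Under the fitted law, $\gamma$ is the posterior probability of cluster $1$. So its mean is $w$, and its conditional mean given $X_j$ is $w+u_j$. Thus $M(\theta)-\theta$ is a difference of expectations under these two laws, which we now expand.

Let $\varphi$ have its first five derivatives bounded by a constant. Let $\Gamma(h)$ be the mean of $\varphi(\ell(w)+\sum_ig_i(X_i))$ when the $X_i$ are independent with densities $p_i(1+\sqrt\tau\,h_i)$. We allow one index $j$ to be omitted from the sum. Put $\varphi_l=\omega^{-l/2}\varphi^{(l)}(\ell(w))$. We claim that, for $h\in\mathcal H$ with $\|h\|+|h|_\infty=O(1)$, for $1\le l\le4$ and for $k^1,\dots,k^l\in\mathcal H$,
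\begin{equation}\label{eq:Gamma}
\Gamma^{(l)}(h)[k^1,\dots,k^l]=\tau^l\Bigl(\varphi_l\prod_{s=1}^l\ip{k^s}a+o(1)A^l\prod_{s=1}^l\|k^s\|\Bigr).
\end{equation}
Indeed, $\Gamma$ is affine in each $h_i$. Its derivative is thus a sum over distinct indices $i_1,\dots,i_l$, in which the density of $X_{i_s}$ is replaced by $\sqrt\tau\,k^s_{i_s}p_{i_s}$. These functions have integral zero, so $\varphi$ may be replaced by its mixed difference with increments $g_{i_1},\dots,g_{i_l}$. The sum of the other $g_i$ has $L^1$ norm $O(\sqrt\tau)$. After averaging over these other features, the mixed difference is therefore
\[
g_{i_1}\cdots g_{i_l}\bigl(\varphi^{(l)}(\ell(w))+o(1)\bigr).
\]
By the Cauchy--Schwarz inequality, $\sum_i\int|k^s_ig_i|p_i\le\|k^s\|\|g\|$. Restoring the tuples with a repeated index, or with the index $j$, changes the sum by $O\bigl(\tau^{l/2}|g|_\infty\|g\|^{l-1}\prod_s\|k^s\|\bigr)$. Finally, $|g|_\infty=o(\|g\|)$ and $\|g-\sqrt{\tau/\omega}\,a\|=o(\|g\|)$ by \eqref{eq:reg}. This proves \eqref{eq:Gamma}.

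For $i=0,1$ put $\Psi_i(x,h)=\E[U_x^i\,\Gamma(U_xh)]$ and $J_i=\Psi_i(\pi,b)-\Psi_i(w,a)$. We first change $a$ into $b$. Since $\E U_w=0$ and $\E U_w^2=1$, \eqref{eq:Gamma} shows that the derivatives of $\Psi_0(w,\cdot)$ and $\Psi_1(w,\cdot)$ at $h$, in a direction $k$, are
\[
\tau^2\bigl(\varphi_2\ip ha\ip ka+o(1)A^2\|k\|\bigr)\qquad\text{and}\qquad \tau\bigl(\varphi_1\ip ka+o(1)A\|k\|\bigr).
\]
We integrate them along the segment from $a$ to $b$. The second one also gives $\Psi_1(w,a)=\tau A^2(\varphi_1+o(1))$.

We then change $w$ into $\pi$. Expand $F(s)=\Gamma(sb)$ at $s=0$, to order three for $\Psi_0$ and to order two for $\Psi_1$. The variables $U_w$ and $U_\pi$ have the same first two moments. So the Taylor polynomials contribute $(K/\tau)F'''(0)/6$ and $(K/\tau)F''(0)/2$. The remainders and their first derivatives are $O(\tau^4A^4)$ and $O(\tau^3A^3)$. The atoms and weights of $U_w$ are Lipschitz in $w$, so the remainders contribute these amounts times $|w-\pi|$. Altogether,
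\begin{align*}
J_0&=\tau^2\bigl[\tfrac12\varphi_2(\nu^2-A^4)+\tfrac16\varphi_3K\nu^3+o(1)A^2d\bigr],\\
J_1&=\tau\bigl[\varphi_1(\nu-A^2)+\tfrac12\varphi_2K\nu^2+o(1)Ad\bigr].
\end{align*}
Since $|\nu-A^2|\le Ad$, we have in particular $J_0=O(\tau^2A^2d)$.

For $\varphi=\sigma$ we have $\varphi_1=\sqrt\omega$, $\varphi_2=1-2w$ and $\varphi_3=(1-6\omega)/\sqrt\omega$. With no index omitted, $w'-w=J_0$. This is the second formula of the lemma.

Now omit $j$ and take $\varphi=\sigma(\cdot+g_j(x))$. Conditioning on $X_j=x$ multiplies the law of $U_\pi$ by $1+\sqrt\tau\,U_\pi b_j(x)$, and the law of $U_w$ by $1+\sqrt\tau\,U_wa_j(x)$. Hence, at the point $x$,
\[
(w'+u'_j)-(w+u_j)=J_0+\sqrt\tau\,b_jJ_1+\sqrt\tau\,(b_j-a_j)\Psi_1(w,a).
\]
The term $J_0$ is linear in $\varphi$, and $(\sigma(\cdot+g_j(x))-\sigma)/g_j(x)$ has bounded derivatives. So $J_0$ is a constant independent of $x$, plus $O(|g_j(x)|\tau^2A^2d)$. After division by $\sqrt{\omega\tau}$, the right side is the sum of a constant, of $\tau[\nu b_j-A^2a_j+\frac12\xi K\nu^2b_j]$, and of an error bounded pointwise by
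\[
o(\tau)\bigl[(|a_j|+|b_j|)Ad+|a_j-b_j|A^2\bigr].
\]
Centering removes the constant. Replacing $\omega$ by $\omega'$ in the normalization multiplies the result by $1+O(\tau^2A^2d)$, which is absorbed in the error. This gives the first formula.
\end{proof}

Put $T=Y+|a|_\infty/\sqrt\epsilon$. The last condition in \eqref{eq:reg} holds when $T\le A$. Lemma \ref{lem:slow} gives
\begin{equation}\label{eq:rec}
\begin{gathered}
\nu'=\nu+\tau\bigl[\nu(1-A^2)+\tfrac12\xi K\nu^2+o(1)Ad\bigr],\\
Y'\le(1-\tau A^2)Y+o(\tau)Ad,\qquad T'\le(1-\tau A^2)T+o(\tau)A .
\end{gathered}
\end{equation}

\paragraph{Growth.} Let $c_0$ be a small constant, and take $\alpha=o(1)$. At the start, $T/\nu\le3\sqrt\epsilon$. While $T\le\nu\le1-c_0$, we have $\nu'=\nu(1+\tau(1-A^2)+o(\tau))$, and hence
\[
T'/\nu'\le(1-\tau/2)\,T/\nu+o(\tau).
\]
So $T/\nu$ remains $o(1)$ and $A=\nu(1+o(1))$. It follows that $\nu$ grows by a factor of at least $1+c_0\tau/2$ at each step. The steps of $w$ are $O(\tau^2\nu^2)$, and they add up to $O(\tau)$. The orbit thus reaches $\nu\in[1-c_0,1]$, with $T=o(1)$ and $w=\frac12+o(1)$.

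\paragraph{Slow contraction.} Put $\mathcal E=|\nu-1-\xi K/4|+Y$. Consider the states with $\mathcal E\le2c_0$, $T\le c_0$ and $w$ as in \eqref{eq:reg}. The orbit has just entered this region. In it, $d=O(\mathcal E+|K|)$, $K=o(1)$ and
\[
\nu(1-A^2)+\tfrac12\xi K\nu^2=-2(\nu-1-\xi K/4)+O(\mathcal E^2+K^2).
\]
In one step $\xi K$ changes by $O(\tau|w'-w|)=O(\tau^3d)$. If $c_0$ is small, \eqref{eq:rec} therefore gives
\begin{equation}\label{eq:E}
\mathcal E'\le(1-\tau/2)\mathcal E+o(\tau)|K|,\qquad T'\le(1-\tau/2)T+o(\tau).
\end{equation}
So the bounds on $\mathcal E$ and $T$ are preserved.

For the weight, note that $\frac12(\nu^2-A^4)=-\xi K/4+O(\mathcal E+K^2)$ and $K\nu^3=K+O(\mathcal E+K^2)$. Since $(1-2w)^2=1-4\omega$,
\[
-\frac{(1-2w)\xi}4+\frac{1-6\omega}{6\sqrt\omega}=-\frac1{12\sqrt\omega}.
\]
Lemma \ref{lem:slow} now yields
\[
w'-w=\tau^2\Bigl[-\frac K{12\sqrt\omega}+O(\mathcal E)+o(1)|K|\Bigr].
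\]
The leading term points towards $\pi$ for every $w$. Hence $|w'-\pi|\le(1-c_1\tau^3)|w-\pi|+C_1\tau^2\mathcal E$ for positive constants $c_1,C_1$. By \eqref{eq:E}, the function
\[
V=|w-\pi|+4C_1\tau\mathcal E\qquad\text{satisfies}\qquad V'\le(1-c_1\tau^3/2)V .
\]

It remains to check the condition on $w$. The function $V$ stays below $|\frac12-\pi|+o(1)$. The steps of $w$ are $o(1)$, so if $w$ ever crosses $\pi$, then $V=o(1)$ from that time on. Thus $w$ stays within $o(1)$ of the interval between $\frac12$ and $\pi$, and the orbit never leaves the region. This completes the proof of Theorem \ref{th:pop}.\qed

\section{Convergence from a random partition}\label{sec:start}

From now on the model is fixed, constants may depend on it, and $o(1)$ refers to $n\to\infty$. Exchanging the fitted labels maps $(w,u)$ to $(1-w,-u)$ and commutes with the algorithm.

\begin{lemma}\label{lem:start}
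Assume \eqref{eq:N} and $\De\ge4$. For every $\alpha>0$ there are $\kappa_0\in(0,\alpha)$ and $C$ such that, with probability tending to one, the state at some iteration $k\le C\log n$ satisfies \eqref{eq:start}, up to an exchange of the fitted labels.
\end{lemma}

\begin{proof}
Near $(\frac12,0)$ we have $\gamma=w+\sum_ju_j(X_j)+O(|u|_\infty^2)$. Hence $w'=w+O(|u|_\infty^2)$ and $u'=Lu+O(|u|_\infty^2)$, where
\[
(Lu)_j=u_j+\frac{v_j}{\omega_*}\sum_{i\ne j}\ip{u_i}{v_i}.
\]
Put $s_j=\ip{v_j}{v_j}/\omega_*$, so that $\sum_js_j=\tau$ and $s_j\le\tau/\De$. The equation $\sum_js_j/(\lambda-1+s_j)=1$ has a root with $\tau(1-1/\De)\le\lambda-1\le\tau$. It is an eigenvalue of $L$, with eigenvector
\[
\psi_j=\frac{\lambda-1}{\lambda-1+s_j}\,v_j .
\]
The factors multiplying the $v_j$ lie in $[1-1/\De,1]$. So $\psi$ has $\kappa\ge3/4$, $\|y\|\le\eta/2$ and $|\psi|_\infty\le\eta$, and it satisfies the last two inequalities of \eqref{eq:start} strictly.

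The operator $L$ is self-adjoint on $\mathcal H$, and $\ip{Lu}u=\E(\sum_ju_j(X_j))^2\ge0$. Also $\ip{Lu}u\le\|u\|^2$ on the hyperplane $\ip uv=0$. By the min-max principle, $L$ has norm at most one on the orthogonal complement of $\psi$. Write $u=\chi\psi+h$ with $\ip h\psi=0$. Then $\|Lh\|\le\|h\|$ and $|Lh|_\infty\le|h|_\infty+C\|h\|$.

Put $\mu=\lambda^{1/3}$ and $R=\|h\|+c|h|_\infty+1/n$, with $c>0$ small. By Lemmas \ref{lem:Q} and \ref{lem:sample}, as long as $|w-\frac12|$, $|\chi|$ and $R$ are below a small constant,
\begin{equation}\label{eq:lin}
|\chi^+-\lambda\chi|+|w^+-w|\le C(\rho_n+|\chi|+R)(|\chi|+R),\qquad R^+\le\mu R+C(\varepsilon_n+|\chi|)|\chi| .
\end{equation}

Consider the first fit, and put $b_n=\sqrt{N\log n/n}\le\rho_n$. By Bernstein's inequality, $|w-\frac12|+\max_j|t_j-\frac12|_\infty\le Cb_n$ with probability tending to one. So $|\chi_0|+R_0\le Cb_n$. By \eqref{eq:N}, $\rho_nb_n=o(n^{-1/2})$. Replacing $p_j$ by $\hat p_j$ in $\chi_0\|\psi\|^2=\sum_j\int(t_j-\frac12)\psi_jp_j$, we get
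\[
\chi_0\|\psi\|^2=\frac1n\sum_i\Bigl(\gamma_i-\frac12\Bigr)\sum_j\psi_{jN}(x_{ij})+o(n^{-1/2}),
\]
where $\psi_{jN}=N\int B_m\psi_j$ on $I_m$. The functions $\psi_{jN}$ converge uniformly to $\psi_j$, and $\E(\sum_j\psi_j(X_j))^2=\lambda\|\psi\|^2>0$. By the central limit theorem, $\sqrt n\chi_0$ has a nondegenerate normal limit. So, with probability tending to one,
\[
|\chi_0|\ge1/n,\qquad \rho_nR_0+R_0^2=o(|\chi_0|).
\]

Let $a>0$ be small and put $A_k=\lambda^k|\chi_0|$. We show by induction that $|\chi_k-\lambda^k\chi_0|\le A_k/2$ as long as $A_k\le a$. Such $k$ are $O(\log n)$. If the claim holds before time $k$, then \eqref{eq:lin} gives, for $l\le k$,
\[
R_l\le\mu^lR_0+C(\varepsilon_n+a)A_l,\qquad \mu^lR_0\le R_0(a/|\chi_0|)^{1/3}=o(1),\qquad |w_l-\tfrac12|\le Ca^2+o(1).
\]
So \eqref{eq:lin} remains applicable, and
\begin{align*}
|\lambda^{-k}\chi_k-\chi_0|&\le C\sum_{l<k}\lambda^{-l}(\rho_n+A_l+\mu^lR_0)(A_l+\mu^lR_0)\\
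&\le C\bigl((k\rho_n+a)|\chi_0|+\rho_nR_0+R_0^2\bigr)\le|\chi_0|/2,
\end{align*}
because $\rho_n\log n\to0$. This closes the induction.

At the last $k$ with $A_k\le a$, we have $a/(2\lambda)\le|\chi_k|\le2a$ and $R_k+|w_k-\frac12|\le Ca^2+o(1)$. Exchange the labels if $\chi_k<0$. For $a$ small enough, the state then satisfies \eqref{eq:start} with $\kappa_0=a/(4\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $D_0$, $c$ and $\alpha$ from Theorem \ref{th:pop}, then $\kappa_0$ from Lemma \ref{lem:start}, and then $\varepsilon$ from Theorem \ref{th:pop}. We work on the events of Lemmas \ref{lem:sample} and \ref{lem:start}. Within $O(\log n)$ iterations the state satisfies \eqref{eq:start}.

By Lemma \ref{lem:Q}, $Q_N$ does not enlarge the ranges of the $u'_j$, and
\[
\ip{Q_Nu'-u'}v=O(1/N),\qquad \|Q_Nu'-\kappa'v\|\le\|y'\|+O(1/N).
\]
Together with Lemma \ref{lem:sample}, this shows that for large $n$ every step from a $c$-admissible state is $(\varepsilon,C\rho_n)$-accurate. By induction and Theorem \ref{th:pop}, all later states are $c$-admissible. After $O(\log n)$ further iterations they satisfy $|w-\pi|+\|u-v\|\le C\rho_n$.

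It follows that $\|t_j-r_j\|_{L^2}\le C\rho_n$. Since $\hat f_{1j}=t_j\hat p_j/w$ and $\hat f_{0j}=(1-t_j)\hat p_j/(1-w)$, this gives the bound for the marginals. Let $\gamma^*=P(Z=1\mid X)$. The excess misclassification rate is at most $2\int|\hat\gamma-\gamma^*|\,dP$, which is $O(\rho_n)$ by \eqref{eq:logit}.
\end{proof}

\begin{corollary}\label{cor:lc}
Let the features take values in fixed finite sets and be independent given $Z$, with all cell probabilities positive. Suppose that the model is $r_0$-bounded and that $\De\ge D_0$, for a suitable $D_0$ depending only on $r_0$. Then ordinary EM for the latent class model with two classes, started from a random partition as above, satisfies the conclusion of Theorem \ref{th:main} for the weight and the cell probabilities, with $\rho_n=\sqrt{\log n/n}$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:dec} and Section \ref{sec:pop} do not use the nature of the sample space. In Lemmas \ref{lem:sample} and \ref{lem:start}, and in the proof above, replace the bins by the categories and $Q_N$ by the identity. The terms of order $1/N$ disappear, and the arguments hold with $\rho_n=\varepsilon_n=b_n=\sqrt{\log n/n}$.
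\end{proof}

\begin{oss}
In \cite{TFM} the best of five random partitions is used. Each of them succeeds with probability tending to one, so Theorem \ref{th:main} holds for any choice among them. The theorem concerns the iterates themselves, and it does not cover the stopping rule based on the change of the log-likelihood.
\end{oss}

\section{Conclusions}\label{sec:concl}

We considered two clusters with independent features, positive Lipschitz marginals and bounded single-feature posteriors. If sufficiently many features are informative, EM with BSHQI marginals finds these clusters from a random partition, and Rice's rule is an admissible choice for the bins. The required effective number of features does not depend on the overlap. The overlap affects the constants, and hence the sample size and the number of iterations needed.

The threshold $D_0$ comes from a compactness argument, and we have no numerical value for it. We do not know whether three informative features, which are enough for identifiability, are also enough for convergence. The analysis of the algorithm with estimated copulas, and with more than two clusters, is not addressed here.

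\end{document}
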